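# DOES SUBSAMPLING MAKE BAYES RULES CONSISTENT IN INFORMATION?

Claude

*Autonomous unpublished manuscript*

The posterior mean is the Bayes estimate of a density when loss is measured by the informational divergence $D$. Suppose that $X_1,X_2,\ldots$ are independent with law $P_0$ and density $p_0$, and that $\mu$ is a prior on densities. For a finite set $S$ of indices write

$$\hat p_S(x)=\frac{\int p(x)\prod_{i\in S}p(X_i)\,d\mu}{\int\prod_{i\in S}p(X_i)\,d\mu},$$

and write $\hat p_k$ when $S=\{1,\ldots,k\}$. Barron [1] asked whether the condition

$$\mu\{P: D(P_0\|P)<\varepsilon\}>0\quad\text{for all }\varepsilon>0 \tag{1}$$

forces $D(P_0\|\hat P_n)$ to zero. He proved that the average $n^{-1}\sum_{k\le n}\hat p_k$ is consistent, and he observed that its $k$th term may be computed from any $k$ of the $n$ observations.

There are thus two things over which to average: the size of the subsample and the choice of the subsample. We determine how much of Barron's result survives when only the second average is taken, so that the estimator is

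$$\bar p_{n,k}=\binom nk^{-1}\sum_{S\subset\{1,\ldots,n\},\ |S|=k}\hat p_S .$$

Let $k\to\infty$ with $n$. Under (1) alone, no choice of $k$ works for all priors. If the ratios $p/p_0$ are also bounded above, consistency in information is guaranteed exactly when $k=O(\log^2 n)$, whereas consistency in $L^1$ is guaranteed exactly when $k/n$ stays away from one. The first threshold comes from a finite sample bound that is sharp up to constants.

## 1. The Problem.

The boundedness condition is

$$p\le Bp_0\quad\text{for }\mu\text{-almost every }P. \tag{2}$$

The densities may vanish on sets of positive probability. The quantitative form of (1) is

$$\mu\{P: D(P_0\|P)\le b/k\}\ge e^{-b}. \tag{3}$$

Indeed, (1) holds if and only if (3) holds for all large $k$ with some $b=b_k=o(k)$. Logarithms are natural, expectations are under $P_0$, and $\|P-Q\|=\frac12\int|p-q|$.

Let $M^k=\int P^k\,d\mu$ and $D_k=D(P_0^k\|M^k)$. The argument of [1] shows that (3) gives $D_k\le 2b$, and that the average of $\hat p_1,\ldots,\hat p_k$ has risk at most $3b/k$. The problem is to find the corresponding quantity for subsampling,

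$$W_B(n,k,b)=\sup E\,D(P_0\|\bar P_{n,k}),$$

where the supremum is over all sample spaces and all pairs $(P_0,\mu)$ satisfying (2) and (3).

**Theorem 1:** *For each $B\ge3$ there are positive constants $c,C,k_0$, depending only on $B$, such that for $k\ge k_0$, $n\ge2k$ and $(\log k)^2\le b\le k$,*

$$c\,\frac bk\Big(1+\frac{\sqrt b}{\log(n/k)}\Big)\le W_B(n,k,b)\le C\,\frac bk\Big(1+\frac{\sqrt b}{\log(n/k)}\Big).$$

*The lower bound holds with $P_0$ uniform on $[0,1]$ and a finitely supported prior which gives mass $e^{-b}$ to $P_0$ itself.*

In this range the average over all half samples has worst case risk of order $b^{3/2}/n$. This tends to zero only when $b=o(n^{2/3})$, while the average over sample sizes needs only $b=o(n)$.

The next theorem concerns a single prior which does not change with $n$.

**Theorem 2:** *Let $k_n\le n$ and $k_n\to\infty$, and write $\bar P_n=\bar P_{n,k_n}$.*

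*(a) $E\,D(P_0\|\bar P_n)\to0$ for every pair satisfying (1), and (2) for some $B$, if and only if $k_n=O(\log^2n)$. Otherwise there is such a pair, with $B=3$, for which $D(P_0\|\bar P_n)\to\infty$ in probability along a subsequence.*

*(b) $E\|P_0-\bar P_n\|\to0$ for every such pair if and only if $\limsup k_n/n<1$. Otherwise, for each $B>1$, there is such a pair for which $\|P_0-\bar P_n\|$ tends in probability along a subsequence to $1-1/B$, the largest value that (2) permits.*

*(c) Whatever the sequence $k_n$, there is a pair satisfying (1) for which $\|P_0-\bar P_n\|\to1$ in probability along a subsequence.*

*In all the examples $P_0$ is uniform on $[0,1]$ and the prior is countably supported.*

*Remark:* The case $k_n=n$ of (a) answers both questions of [1], in mean and almost surely, in the negative. Also, by symmetry and convexity, any average of the $\hat p_S$ with $|S|=k$ and weights independent of the data has risk at least that of $\bar p_{n,k}$. The lower bounds on risk therefore apply to disjoint batches and to randomly drawn subsamples as well. Our positive results concern convergence in mean only.

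## 2. Evidence for Subsampling.

Risk bounds for Bayes density estimates under prior mass conditions alone are given by Barron [1], [2] and by Martin, Hong and Walker [3]. These bounds average over the sample size, and [3] raises the question of removing the average. Zhang [4] instead tempers the likelihood. Averaging over subsamples of one size is the subagging of Bühlmann and Yu [5], and bagged posteriors are studied by Huggins and Miller [6] as a protection against misspecification. We know of no earlier analysis of $\bar p_{n,k}$ under (1).

The first reason to expect subsampling to help is that Bayes rules are asymptotically unbiased in information at each individual sample size. Condition (2) is not needed for this.

**Lemma 1:** *If $D_k<\infty$, then $D(P_0\|E\hat P_k)\le D_k/k$. More generally, for $0\le j<k$,*

$$E\,D\big(P_0\,\big\|\,E[\hat P_k\mid X_1,\ldots,X_j]\big)\le\frac{D_k-D_j}{k-j}.$$

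Thus an error in $\hat p_k$ cannot be foreseen from part of the sample when many observations are still to come. The effect resembles disorder chaos in spin glasses [7]. Hoeffding's variance formula for $U$-statistics [8] turns it into a bound for $\bar p_{n,k}$.

**Lemma 2:** *If (2) holds and $D_k<\infty$, then for $n\ge k$,*

$$E\int\Big(\frac{\bar p_{n,k}}{p_0}-1\Big)^2dP_0\le\frac{B(4D_k+1)(n+1)}{(k+1)(n-k+1)}.$$

This leaves open the possibility of small holes, on which $\bar p_{n,k}/p_0$ is extremely close to zero. The next lemma limits their logarithmic depth to about $\sqrt b$. From here on, $c$ and $C$ denote positive constants depending only on $B$.

**Lemma 3:** *If (2) and (3) hold, with $k\ge k_0(B)$, $n\ge2k$ and $(\log k)^2\le b\le k$, then*

$$E\int\Big(\log\frac{p_0}{\bar p_{n,k}}-C\sqrt b\Big)_+dP_0\le\frac{Cb}k .$$

Lemmas 1 and 2 will show that the holes have probability at most of order $b/(k\log(n/k))$. The second term in Theorem 1 is this probability times the depth.

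## 3. Evidence Against Subsampling.

Barron, Schervish and Wasserman [9] give a prior satisfying (1) whose posterior is not Hellinger consistent; see [10] for a recent discussion. We borrow their idea of letting finite families of densities with zeros outweigh the part of the prior near $P_0$. A posterior spread over bad densities can still have a good mean, however. We need the posterior means of nearly all subsamples to be too small in the same places.

In this section $P_0$ is uniform on $[0,1]$. Let $p_\eta$ equal $1+\eta$ on the left half of the interval and $1-\eta$ on the right half. For a finite measure $\nu$ on densities put $L^\nu=\int\prod_{i\le k}p(X_i)\,d\nu$.

We say that a prior $\nu$ is *$(k,\beta)$-dominant* in $\mu$ if $L^\mu>0$ almost surely, $\mu=w\nu+\mu'$ with $w>0$ and $\mu'\ge0$, and the posterior weight $\pi=L^{\mu'}/L^\mu$ of the remainder satisfies

$$E[\pi;\ L^\nu\ge e^{-\beta}]\le e^{-\beta}.$$

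**Lemma 4:** *Let $n\ge k$ and $1\le N\le n/3$ be integers, and let $a\ge11$. Put*

$$t=Nk/n,\qquad \beta=t+5a^2+(2t+a)\log(n/k).$$

*There is a finitely supported prior $\nu$, on nonuniform densities bounded by 3, with the following property. If $\mu$ is a prior on densities bounded by 3 in which $\nu$ is $(k,\beta)$-dominant, then the estimator formed from $\mu$ satisfies*

$$D(P_0\|\bar P_{n,k})\ge\frac{Na}{20n}$$

*with probability at least $1-100/N-18e^{-a/2}$.*

A simpler prior serves for the $L^1$ examples. Let $G_1,G_2,\ldots$ be subsets of $[0,1]$ which are independent under $P_0$, each with probability $1/B$. Given a sample, call $i$ a *survivor* if $G_i$ contains every observation.

**Lemma 5:** *Let $B>1$, $\alpha>1$ and $1\le u\le v-1$. Give the density $B1_{G_i}$ prior weight proportional to $i^{-\alpha}$, for integers $i\in[u,v]$. For a sample of size $r$, let $I$ be the least survivor among all positive integers. Then*

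$$\Pr\{I\notin[u,v]\}\le uB^{-r}+B^r/v .$$

*When $I\in[u,v]$, the marginal likelihood is at least $(B^r/v)(u/v)^\alpha$. The expectation over this event of the posterior mass of the indices other than $I$ is at most $1/(\alpha-1)$.*

Finally, examples for different sample sizes can be combined in one prior.

**Lemma 6:** *For $n$ in an infinite set, let $\nu_n$ be a finitely supported prior on nonuniform densities. Suppose that $k_n\to\infty$ and $0\le\beta_n=o(k_n)$, and let $0<\eta<1$. There is a prior $\mu$ satisfying (1) in which $\nu_n$ is $(k_n,\beta_n)$-dominant for infinitely many $n$. It is supported on atoms of the $\nu_n$ and on the densities $p_{\eta/j}$, $j\ge1$.*

**Proof of Lemma 1.** Draw $X^k=(X_1,\ldots,X_k)$ from $P_0^k$, and then draw $P$ from the posterior. Call the joint law $Q$, and let $\bar\mu$ be the marginal law of $P$. Then $\int P\,d\bar\mu=E\hat P_k$.

The density of $Q$ with respect to $\mu(dP)P^k(dx^k)$ is $p_0(x^k)/m(x^k)$, where $m$ is the density of $M^k$. The divergence between these two joint laws is therefore $D_k$. (This is the usual variational identity for the posterior; see [4].) We apply in turn the chain rule, superadditivity of divergence from a product measure, and joint convexity:

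$$D_k\ge\int D(Q_{X^k|P}\|P^k)\,d\bar\mu\ge\sum_{i=1}^k\int D(Q_{X_i|P}\|P)\,d\bar\mu\ge k\,D\Big(P_0\Big\|\int P\,d\bar\mu\Big).$$

For the second assertion, apply the first to $k-j$ observations, with the posterior given $X^j$ as the prior. Then take expectations and use the chain rule. ∎

**Proof of Lemma 2.** Put $\psi(u)=u-1-\log u$. Integrating $\psi'(u)=(u-1)/u$ gives

$$\frac{(u-1)^2}{2\max(1,u)}\le\psi(u)\le\frac{(u-1)^2}{2\min(1,u)}. \tag{4}$$

Also $D(P_0\|Q)=\int\psi(q/p_0)\,dP_0$ whenever $Q\ll P_0$.

Write $f_S=\hat p_S/p_0$, so that $f_S\le B$. If $|S|=|S'|=k$ and $|S\cap S'|=j$, conditioning on the common observations gives

$$E\int(f_S-1)(f_{S'}-1)\,dP_0=E\int\big(E[\hat p_k/p_0\mid X^j]-1\big)^2dP_0=:\zeta_j .$$

By (4) and Lemma 1, $\zeta_j\le2BD_k/(k-j)$ for $j<k$. Since $\zeta_k\le B$, we have $\zeta_j\le B(4D_k+1)/(k-j+1)$ for all $j$.

The left side in Lemma 2 is the mean of $\zeta_{|S\cap S'|}$ over independent uniform $S,S'$. By Vandermonde's identity, the mean of $1/(k-|S\cap S'|+1)$ is

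$$\sum_z\frac{\binom{n-k}z\binom k{k-z}}{(z+1)\binom nk}=\sum_z\frac{\binom{n-k+1}{z+1}\binom k{k-z}}{(n-k+1)\binom nk}\le\frac{n+1}{(k+1)(n-k+1)}.$$

This completes the proof. ∎

**Proof of Lemma 3.** The integrand is convex in $\bar p_{n,k}$, and $\bar p_{n,k}$ is an average of copies of $\bar p_{2k,k}$. So we may take $n=2k$.

Draw $2k+1$ observations. Put $L(S)=\int\prod_{i\in S}(p/p_0)(X_i)\,d\mu$, so that $f_S(X_i)=L(S\cup\{i\})/L(S)$ for $i\notin S$. Let $U_i$ be the average of $f_S(X_i)$ over the $k$-sets not containing $i$, and let $h=\lceil\sqrt b\rceil$. The $U_i$ are exchangeable, and we must show that

$$E\big(\log(1/U_1)-Ch\big)_+\le Cb/k .$$

The idea is that exchanging an observation in a deep hole for a well predicted one raises the marginal likelihood greatly, which cannot happen many times in succession.

*A lower bound on $L$.* Let $\rho$ be $\mu$ conditioned on the set in (3), and define

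$$\ell=\int\psi(p/p_0)\,d\rho,\qquad \ell'=1-\int(p/p_0)\,d\rho,\qquad T(S)=\exp\sum_{i\in S}\ell'(X_i).$$

By Jensen's inequality,

$$-\log L(S)\le b+\sum_{i\in S}\ell(X_i)+\log T(S). \tag{5}$$

Here $\ell\ge0$ and $E\ell\le b/k$, so every $L(S)$ is positive almost surely. Moreover $\ell'\le1$, $E\ell'=0$, and $E\ell'^2\le2Bb/k$ by (4). Since $e^y\le1+y+y^2$ for $y\le1$, it follows that $Ee^{\ell'}\le e^{2Bb/k}$.

*A typical event.* Call $y\notin S$ *good* for the $k$-set $S$ if $f_S(X_y)\ge1/2$. Call $S$ *regular* if at least $k/(4B)$ indices are good for it. Write $\langle\cdot\rangle$ for the average over all $k$-subsets of $\{1,\ldots,2k+1\}$. Let $\mathcal E$ be the event that

$$\langle L\rangle\le k^3,\quad \langle T\rangle\le k^3e^{2Bb},\quad \langle 1_{\text{irregular}}\rangle\le e^{-k/(32B)},\quad \sum_i\min(\ell(X_i),h)\le9h^2 .$$

We claim that, for every $j$,

$$\Pr(\mathcal E^c\mid X_j)\le Ck^{-3}. \tag{6}$$

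For the first two conditions use Markov's inequality, with $E[L(S)\mid X_j]\le B$ and $E[T(S)\mid X_j]\le e^{1+2Bb}$.

For the third, note that $P_0\{f_S\ge1/2\}\ge1/(2B)$, because $f_S\le B$ has mean one. Given $X_j$ and the observations in $S$, at least $k$ independent observations remain. By Chernoff's bound, $S$ is irregular with conditional probability at most $e^{-k/(16B)}$. Now apply Markov's inequality.

For the fourth, use $e^y\le1+2y$ on $[0,1]$. The conditional mean of $\exp(h^{-1}\sum_i\min(\ell(X_i),h))$ is then at most $e^{1+4b/h}\le e^{1+4h}$. The failure probability is at most $e^{1-5h}$, and $h\ge\log k$. This proves (6).

*The exchange.* Put $m=10h$. We show that on $\mathcal E$, for all disjoint index sets $H,Z$ with $|H|+|Z|\le m$,

$$\sum_{i\in H}\log\frac1{U_i}\le C_1h^2+\sum_{i\notin Z}\ell(X_i). \tag{7}$$

Fix the data and let $H=\{i_1,\ldots,i_r\}$. For $0\le j\le r$, let $\mathcal S_j$ consist of the $k$-sets whose intersection with $H\cup Z$ is $\{i_1,\ldots,i_j\}$. Since $m=O(\sqrt k)$, for large $k$ each $\mathcal S_j$ contains a fraction at least $((k-m)/(2k+1))^m\ge3^{-m}$ of all $k$-sets.

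Choose $S_r$ uniformly from $\mathcal S_r$. For $j=r,\ldots,1$, choose $y_j$ uniformly outside $S_j\cup H\cup Z$, and obtain $S_{j-1}$ from $S_j$ by replacing $i_j$ with $y_j$. By symmetry, each $S_j$ is uniform on $\mathcal S_j$.

If $S_j$ is regular, then $y_j$ is good for it with conditional probability at least $(k/(4B)-m)/(k+1)\ge1/(16B)$. Hence, with probability at least $(16B)^{-m}$, the index $y_j$ is good at every step at which $S_j$ is regular.

Let $K=(2m+3)(48B)^m$. For any nonnegative function $F$ on $k$-sets,

$$\Pr\{F(S_j)>K\langle F\rangle\}\le3^m/K .$$

Apply this to the following functions:

- $T$ at $S_r$ and $L$ at $S_0$;
- the indicator of irregularity at each of $S_1,\ldots,S_r$;
- $f_S(X_{i_j})1\{i_j\notin S\}$, whose average is at most $U_{i_j}$, at $S_{j-1}$ for $1\le j\le r$.

The failure probabilities sum to less than $(16B)^{-m}$. So some path satisfies all these bounds and has $y_j$ good whenever $S_j$ is regular.

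Since $\log K\le Ch=O(\sqrt k)$, we have $Ke^{-k/(32B)}<1$ for large $k$. Thus $S_1,\ldots,S_r$ are all regular on this path, and

$$L(S_{j-1})=\frac{L(S_j\cup\{y_j\})}{f_{S_{j-1}}(X_{i_j})}\ge\frac{L(S_j)}{2KU_{i_j}} .$$

Multiplying these inequalities and applying (5) to $S_r$ gives

$$\sum_{i\in H}\log\frac1{U_i}\le m\log(2K)+\log(K\langle L\rangle)+b+\sum_{i\notin Z}\ell(X_i)+\log(K\langle T\rangle),$$

which implies (7).

*Conclusion.* On $\mathcal E$, first take $Z=\{i:\ell(X_i)>h\}$. Then $|Z|\le9h$ and $\sum_{i\notin Z}\ell(X_i)\le9h^2$. Put $C_2=C_1+9$. By (7), fewer than $h$ indices outside $Z$ have $\log(1/U_i)>C_2h$. So fewer than $10h$ indices have this property in all. Apply (7) again, with these indices as $H$ and with $Z$ empty:

$$\sum_i\big(\log(1/U_i)-C_2h\big)_+\le C_1h^2+\sum_i\ell(X_i)\quad\text{on }\mathcal E.$$

The right side has mean at most $Cb$. Since $\mathcal E$ is symmetric in the observations, its contribution to the required expectation is at most $Cb/k$.

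Off $\mathcal E$, use (5) with $L(S)\le B^k$ and $\ell'\le1$ to get $\log(1/U_1)\le Ck+\sum_j\ell(X_j)$. By (6), the contribution of $\mathcal E^c$ is at most $Ck^{-2}$. ∎

**Proof of Lemma 4.** Partition $[0,1]$ into cells $\Gamma_1,\ldots,\Gamma_N$ of probability $1/n$ each and a remainder $\Gamma_0$. Let $\xi_1,\xi_2,\ldots$ be binary functions which under $P_0$ are independent fair bits, independent of the cell.

A parameter is a triple $(J,\sigma,i)$, where $J\subset\{1,\ldots,N\}$, $\sigma\in\{0,1\}^J$, and $i$ is a positive integer such that

$$y:=i\,2^{|J|-k}\in[e^{-a},e^a].$$

Its distribution is uniform on

$$\big(\Gamma_0\cap\{\xi_i=0\}\big)\cup\bigcup_{j\in J}\big(\Gamma_j\cap\{\xi_i=\sigma_j\}\big).$$

On this set the density is $2/(1-N/n+|J|/n)$, which lies in $[2,3]$ and decreases with $|J|$.

Let $\nu$ give the triple weight proportional to

$$2^{-k}(k/n)^{|J|}y^{-2a}.$$

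For each $J$ there are at most $2^ke^a$ pairs $(\sigma,i)$. The sum of the displayed weights is therefore at most $(1+k/n)^Ne^{a+2a^2}\le e^{t+a+2a^2}$.

Let $O\subset\{1,\ldots,N\}$ index the cells occupied by $X_1,\ldots,X_k$. Call $i$ *compatible* if $\xi_i$ vanishes at the observations in $\Gamma_0$ and is constant on the observations in each other cell. Given the cells of the observations, the indices are compatible independently, each with probability $2^{|O|-k}$. Let $I$ be the least compatible index. It is conditionally geometric, so

$$\Pr\{I\,2^{|O|-k}\notin[e^{-a},e^a]\}\le2e^{-a}.$$

Also $|O|$ is at most a binomial variable of mean $t$, so $\Pr\{|O|>2t+a\}\le e^{(e-1)t-2t-a}\le e^{-a}$. Let $\mathcal G$ be the event that neither exception occurs.

On $\mathcal G$, one parameter $(O,\sigma,I)$ has likelihood at least $2^k$. Hence

$$L^\nu\ge(k/n)^{|O|}e^{-t-a-4a^2}\ge e^{-\beta}.$$

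Still on $\mathcal G$, fix $j\notin O$, and consider a parameter $(J,\sigma,i)$ with positive likelihood and $j\in J$. Then $J\setminus\{j\}\supset O$ and $i\ge I$. Deleting $j$ therefore halves $y$ but leaves it at least $I\,2^{|O|-k}\ge e^{-a}$. The result is again a parameter. Its likelihood is larger, and its prior weight is at least $2^{2a}\ge e^a$ times as large.

Deletion is at most two-to-one, so the $\nu$-posterior probability that $j\in J$ is at most $2e^{-a}$. The posterior mean under $\mu$ is consequently at most $6e^{-a}+3\pi$ on $\Gamma_j$. Off $\mathcal G$ it is at most 3. Since $\beta\ge a$, dominance gives

$$E[\hat P_k(\Gamma_j);\ j\notin O]\le(6+3+9)e^{-a}/n .$$

Let $V$ be the union of those cells $\Gamma_1,\ldots,\Gamma_N$ which are missed by all $n$ observations. Such cells are missed by every subsample, so $E\bar P_{n,k}(V)\le18e^{-a}N/n$. Thus $\bar P_{n,k}(V)\le e^{-a/2}N/n$ except with probability $18e^{-a/2}$.

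Each cell is missed with probability $(1-1/n)^n\ge1/4$, and these events are pairwise negatively correlated. By Chebyshev's inequality, $P_0(V)\ge N/(5n)$ except with probability $100/N$. When both bounds hold, the convexity and nonnegativity of $\psi$ give

$$D(P_0\|\bar P_{n,k})\ge P_0(V)\,\psi\Big(\frac{\bar P_{n,k}(V)}{P_0(V)}\Big)\ge\frac N{5n}\Big(\frac a2-\log5-1\Big)\ge\frac{Na}{20n}.$$

This completes the proof. ∎

**Proof of Lemma 5.** Indices survive independently with probability $B^{-r}$. So $I$ is geometric with mean $B^r$, which gives the first bound. A survivor has likelihood $B^r$, and every prior weight is at least $(u/v)^\alpha/v$, which gives the second.

The posterior mass off $I$ is at most the sum of $(I/i)^\alpha$ over survivors $i>I$. Given $I$, this sum has mean at most $B^{-r}I/(\alpha-1)$. Taking expectations gives the third bound. ∎

**Proof of Lemma 6.** We take $\mu$ proportional to $\sum_jw_j(\nu_{n_j}+\delta_j)$, where $\delta_j$ is the unit mass at $p_{\eta/j}$. Condition (1) holds because $D(P_0\|P_{\eta/j})\to0$.

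Start with $w_1=1$. Once $w_j$ is chosen, the measure

$$\tau_j=\sum_{i<j}w_i\nu_{n_i}+\sum_{i\le j}w_i\delta_i$$

has finitely many atoms, each satisfying $\int\sqrt p<1$. By subadditivity of the square root, $E\sqrt{L^{\tau_j}}$ decreases exponentially in the sample size. Since $\beta_n=o(k_n)$, we can choose $n_j>n_{j-1}$ so that, at sample size $k_{n_j}$ and with $\beta=\beta_{n_j}$,

$$E\sqrt{L^{\tau_j}}\le\tfrac12\sqrt{w_j}\,e^{-2\beta}.$$

Then put $w_{j+1}=w_je^{-4\beta}/16$.

The terms after the $j$th have total mass at most $4w_{j+1}$. By Jensen's inequality, the square root of their marginal likelihood also has mean at most $\frac12\sqrt{w_j}\,e^{-2\beta}$. So the marginal likelihood $L'$ of everything except $w_j\nu_{n_j}$ satisfies $E\sqrt{L'}\le\sqrt{w_j}\,e^{-2\beta}$. When $L^{\nu_{n_j}}\ge e^{-\beta}$, we have $\pi\le\sqrt\pi\le(L'e^\beta/w_j)^{1/2}$. Taking expectations proves dominance. ∎

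**Proof of Theorem 1.** Put $\Lambda=\log(n/k)\ge\log2$.

*Upper bound.* Let $X$ be a further independent observation, and define

$$U=\frac{\bar p_{n,k}(X)}{p_0(X)},\qquad F=E[U\mid X].$$

The risk is $E\psi(U)$. Lemma 1 gives $E\psi(F)\le2b/k$, and Lemma 2 gives $E(U-1)^2\le Cb/k$.

The estimator $\bar p_{n,k}$ is the symmetrization of an average of $\lfloor n/2k\rfloor$ independent copies of $\bar p_{2k,k}$. Lemma 2, applied to those copies, therefore gives $E(U-F)^2\le Ce^{-\Lambda}b/k$. Since $\psi(e^{-\Lambda/4})\ge c\Lambda$,

$$\Pr\{U<F/2\}\le\Pr\{F\le e^{-\Lambda/4}\}+4e^{\Lambda/2}E(U-F)^2\le\frac{Cb}{k\Lambda}. \tag{8}$$

There are three cases.

- If $U\ge1/4$, then $\psi(U)\le2(U-1)^2$ by (4).
- If $F/2\le U<1/4$, then $F<1/2$ and $\psi(U)\le\log(2/F)\le C\psi(F)$.
- Otherwise $U<F/2$ and $\psi(U)\le\log(1/U)\le C\sqrt b+(\log(1/U)-C\sqrt b)_+$.

The first two cases contribute at most $Cb/k$. By (8) and Lemma 3, the third contributes at most $Cb^{3/2}/(k\Lambda)+Cb/k$.

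*Lower bound.* Note that $b$ is large when $k_0$ is. First give mass $e^{-b}$ to $P_0$ and the rest to $P_\eta$, where $\eta^2=b/(4k)$. We have

$$E\prod_{i\le k}p_\eta(X_i)^{-1}=(1-\eta^2)^{-k}\le e^{b/2}.$$

So the expected posterior mass of $P_0$ is at most $2e^{-b/2}\le1/2$. Thus $E\bar P_{n,k}=P_{\eta'}$ with $\eta'\ge\eta/2$. By convexity the risk is at least $-\frac12\log(1-\eta'^2)\ge b/(32k)$. This suffices when $\Lambda\ge\sqrt b$.

When $\Lambda<\sqrt b$, use Lemma 4 with

$$a=\frac{\sqrt b}{20},\qquad N=\Big\lfloor\frac{bn}{20k\Lambda}\Big\rfloor .$$

Then $b/10-1\le N\le n/3$, $t\le b/(20\Lambda)$ and $\beta\le b/3$. Take $\mu=(1-e^{-b})\nu+e^{-b}\delta_{P_0}$. When $L^\nu\ge e^{-\beta}$, we have $\pi\le2e^{\beta-b}\le e^{-\beta}$, so $\nu$ is dominant. The risk is therefore at least $Na/(40n)\ge cb^{3/2}/(k\Lambda)$. ∎

**Proof of Theorem 2.** Write $k=k_n$.

*(a)* Under (1), condition (3) holds with some $b=o(k)$, which we may enlarge to be at least $(\log k)^2$. We may also enlarge $B$ to be at least 3. If $k=O(\log^2n)$, then eventually $n\ge2k$, and $\sqrt b/\log(n/k)$ is bounded. The upper bound of Theorem 1 then tends to zero.

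Otherwise put $\Lambda=1+\log(n/k)$, and pass to a subsequence along which $\gamma=(\Lambda/\sqrt k)^{1/3}\to0$. In Lemma 4 take $a=\gamma\sqrt k$ and $N=\lfloor\gamma n/\Lambda\rfloor$. Then $a\to\infty$, $N\to\infty$, $N/n\to0$, and

$$\beta\le(3\gamma+5\gamma^2+\gamma^4)k=o(k),\qquad \frac{Na}n\sim\frac1\gamma\to\infty .$$

Combine these priors by Lemma 6. Lemma 4 then gives the assertion.

*(b)* Under (1) we have $D_k=o(k)$. Sufficiency follows from Lemma 2 and the Cauchy–Schwarz inequality.

For necessity, pass to a subsequence along which $k/n\to1$. Divide $[0,1]$ into $M=\lceil\sqrt{k(n-k+1)}\rceil$ equal blocks. Then $(n-k)/M\to0$ and $z:=k/M\to\infty$.

Under $\nu_n$, every block has probability $1/M$, and the conditional densities on the blocks, rescaled to $[0,1]$, are independent. Each equals $p_{1/z}$ with probability $\exp(-z^{11/12})$. Otherwise it is drawn from the prior of Lemma 5 with

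$$s=z^{2/3},\qquad u=B^{z-2s},\qquad v=B^{z+2s},\qquad \alpha=z^{1/6}.$$

The choice of $p_{1/z}$ in every block shows that $L^{\nu_n}\ge e^{-\beta_n}$ always, where $\beta_n=Mz^{11/12}+2k/z$. This is $o(k)$ and tends to infinity. Let $\mu$ be given by Lemma 6, with $\eta<\min(1,B-1)$. Along the resulting subsequence, the expected total variation distance between the posterior means under $\mu$ and under $\nu_n$ tends to zero.

The posterior under $\nu_n$ factors over the blocks. With probability tending to one, the number $r$ of the $k$ observations in a given block lies in $[z-s,z+s]$. For such $r$, Lemma 5 shows that the least survivor lies in $[u,v]$ with probability at least $1-2B^{-s}$. On that event the prior of Lemma 5 has marginal likelihood at least $B^{-3s-4s\alpha}=\exp(-O(z^{5/6}))$. The contribution of $p_{1/z}$ is at most $\exp(2-z^{11/12})$, which is negligible in comparison. Since $\alpha\to\infty$, the posterior mass of the least survivor in the block tends to one in mean.

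Let $P^*$ give each block probability $1/M$ and conditional density $B1_{G_I}$, where $I$ is the least survivor of all those among the $n$ observations that fall in the block. Then $\|P^*-P_0\|=1-1/B$. Omitting $n-k$ observations changes $I$ in at most $n-k$ blocks. Hence, for each $S$ of size $k$,

$$E\|\hat P_S-P^*\|\le(n-k)/M+o(1)\to0 .$$

This expectation does not depend on $S$. By convexity $E\|\bar P_n-P^*\|\to0$, as required.

*(c)* Let $\nu_n$ be the prior of Lemma 5 with

$$B=4^n,\qquad u=B^k/k,\qquad v=kB^k,\qquad \alpha=\sqrt k .$$

With probability at least $1-2/k$, the least survivor lies in $[u,v]$ and $L^{\nu_n}\ge e^{-\beta_n}$, where $\beta_n=(1+2\sqrt k)\log k=o(k)$. Let $\mu$ be given by Lemma 6, and let $I(S)$ be the least survivor of the subsample $S$. Lemma 5 and dominance give $E\hat P_S(G_{I(S)})\to1$ along a subsequence.

Let $G$ be the union of the sets $G_{I(S)}$ over all $S$ of size $k$. Then $E\bar P_n(G)\to1$ along this subsequence, whereas $P_0(G)\le2^n4^{-n}\to0$. This completes the proof. ∎
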